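# A Short Proof of the Price of Information Bound for Linear-Quadratic Games with Concave Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits monopoly pricing in a network game where peer influence passes through a concave function. Cai, Zhang and Wai proved that prices set without regard to the network are strictly suboptimal when this function is strictly concave, and they gave a lower bound on the revenue lost. We give a short proof of their theorem. It evaluates the revenue at one explicit consumption vector, applies a tangent line inequality, and maximizes a quadratic in one variable. It needs no Hessian, no concavity of the revenue and no estimate on the optimal solution. The resulting bound is stronger than the original, contains no curvature constant, and is attained in some games. The same argument proves their second theorem, on uniform prices.

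## I. Introduction

When consumers respond to what their neighbors buy, the price offered to one of them changes the demand of the others. Linear-quadratic network games [1] are a standard model of this feedback. A seller in such a market may ask how much it is worth to know the network.

With linear interaction the answer can be nothing. Candogan, Bimpikis and Ozdaglar [2, Corollary 1] showed that optimal prices do not depend on the network when influence is symmetric; see also Bloch and Quérou [3]. Cai, Zhang and Wai [4] showed that strictly concave interaction reverses this conclusion. Their main theorem [4, Theorem 1] says that the *network agnostic* prices are then strictly suboptimal. It also bounds from below the *price of information (PoI)*, which is the optimal revenue divided by the agnostic revenue. More recently, Bracale and Michailidis [5] found that optimal prices also depend on the network in a different model, where the nonlinearity lies in each consumer's own utility.

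Our subject is the proof of [4, Theorem 1]. The only earlier proof we know is the original one. It shows that the optimal consumption vector is interior, proves strong concavity of the revenue by Gershgorin's theorem, and bounds the optimum through its first-order conditions. It then bounds the Hessian a second time, along the segment from the optimum to the agnostic equilibrium, and finishes with a mean value estimate and a Taylor expansion.

We remove all of these steps. Our contributions are as follows.

- We prove [4, Theorem 1] in full from a single trial vector: scale down the agnostic equilibrium, but let no agent fall below what she would buy without the network.
- We obtain a stronger bound that needs no lower bound on the second derivative of the interaction function, and we show that it can hold with equality.
- We deduce the uniform pricing bound [4, Theorem 2] from the same calculation.

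Several ingredients come from [4]: writing revenue as a function of consumption, the function $h$ below, the elementary bounds (16) on the agnostic equilibrium, and the observation that revenue increases to first order when that equilibrium is scaled down. Bounding an optimality gap by the gain from one trial step is standard in first-order optimization [6]. What we add is the truncation of the step and the tangent line inequality (14). Together they replace the second-order analysis.

## II. Network Game & Optimal Pricing

We use the model of [4]. There are $n$ agents and an influence matrix $\mathbf G\in\mathbb R_+^{n\times n}$ with zero diagonal. Agent $i$ has parameters $a_i,b_i>0$, faces a price $p_i\in\mathbb R$, and chooses $x_i\ge0$ to maximize

$$
u_i=\Big(a_i-p_i+\sum_{j}G_{ij}f(x_j)\Big)x_i-b_ix_i^2 , \tag{1}
$$

where $f:\mathbb R_+\to\mathbb R_+$ is the interaction function.

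Write $\mathbf B=2\,\mathrm{Diag}(b_1,\dots,b_n)$ and $b_{\max}=\max_i b_i$. Scalar functions, maxima and inequalities apply to vectors entrywise, and $\|\cdot\|$ is the Euclidean norm. Maximizing (1) over $x_i$ shows that the Nash equilibria (NE) are the solutions of

$$
\mathbf x=T(\mathbf x):=\max\big\{\mathbf 0,\ \mathbf B^{-1}(\mathbf a-\mathbf p+\mathbf Gf(\mathbf x))\big\}. \tag{2}
$$

When the solution is unique we call it $\mathbf x^{\sf NE}(\mathbf p)$. The monopolist solves

$$
\max_{\mathbf p\in\mathbb R^n}\ \mathbf p^\top\mathbf x^{\sf NE}(\mathbf p). \tag{3}
$$

## III. Main Results

We first check that (3) is well posed, and then state the revenue bounds. All proofs are in the Appendix, and none of them invokes a result of [4].

### A. Nash Equilibrium

The hypotheses are Assumptions 2 and 3 of [4].

**Assumption 1.** On $\mathbb R_+$, the function $f$ is concave, non-decreasing, twice differentiable and $1$-Lipschitz, with $f(0)=0$. In particular, $0\le f(s)\le s$.

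**Assumption 2.** For some $\rho,\rho'>0$ and every $i$,

$$
2b_i-\rho\ge\tfrac12\sum_j(G_{ij}+G_{ji}),\qquad 2b_i-\rho'\ge\sum_jG_{ij}.
$$

In [4], Assumption 2 is phrased as diagonal dominance of $\mathbf B-\frac12(\mathbf G+\mathbf G^\top)-\rho\mathbf I$ and $\mathbf B-\mathbf G-\rho'\mathbf I$. As in the proofs there, the diagonals are understood to be non-negative, since otherwise all large $\rho,\rho'$ would qualify.

For $\mathbf x\ge\mathbf 0$, define

$$
J(\mathbf x):=\mathbf x^\top(\mathbf a-\mathbf B\mathbf x)+\mathbf x^\top\mathbf Gf(\mathbf x). \tag{4}
$$

**Lemma 1.** *Under Assumptions 1 and 2, each price vector $\mathbf p$ induces a unique NE and earns the revenue $J(\mathbf x^{\sf NE}(\mathbf p))$. Problem (3) has a solution, and its value is $\max_{\mathbf x\ge\mathbf 0}J(\mathbf x)$.*

Appendix A gives the routine proof. Uniqueness follows from the usual sup-norm contraction argument, a weighted form of which appears in [5].

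### B. Optimal Pricing

*1) Price Discrimination:* Let $\mathbf p^\star$ solve (3), and put $\mathbf x^\star=\mathbf x^{\sf NE}(\mathbf p^\star)$. A monopolist who believes that $\mathbf G=\mathbf 0$ charges $\mathbf p_0=\mathbf a/2$ and expects to sell

$$
\mathbf z:=\tfrac12\mathbf B^{-1}\mathbf a .
$$

She actually sells $\mathbf x_0:=\mathbf x^{\sf NE}(\mathbf p_0)$. The price of information is $PoI:=J(\mathbf x^\star)/J(\mathbf x_0)$.

Let $h(s):=f(s)-sf'(s)$ be the intercept of the tangent to $f$ at $s$. Our bound involves two numbers,

$$
R:=J(\mathbf x_0)=\tfrac12\mathbf a^\top\mathbf x_0,\qquad H:=\mathbf x_0^\top\mathbf G\,h(\mathbf z).
$$

To state the bound of [4], put $\mathbf w:=(\mathbf B-\mathbf G)^{-1}\mathbf a$ and, for $M\ge0$,

$$
Q:=\frac{\big(\mathbf a^\top\mathbf B^{-1}\mathbf G\,h(\mathbf z)\big)^2}{(\mathbf a^\top\mathbf w)\,\|\mathbf w\|^2},\qquad
\nu:=\big\|4\mathbf b+(\mathbf G+\mathbf G^\top)\mathbf 1+M\mathbf G^\top\bar{\mathbf x}^{\max}\big\|_\infty ,
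$$

where $\bar{\mathbf x}^{\max}:=\frac12\max\{\mathbf w,\ (\mathbf B-\frac{\mathbf G+\mathbf G^\top}2)^{-1}\mathbf a\}$. Both inverses exist by strict diagonal dominance.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$
PoI-1\ \ge\ \frac{H^2}{4R(R+H)}. \tag{5}
$$

*Consequently, if $f$ is strictly concave and $\mathbf G\ne\mathbf 0$, then*

$$
(\mathbf p^\star)^\top\mathbf x^\star=J(\mathbf x^\star)>J(\mathbf x_0)=\mathbf p_0^\top\mathbf x_0. \tag{6}
$$

*With or without these two extra conditions, every $M\ge0$ satisfies*

$$
PoI-1\ \ge\ \frac{Q}{2b_{\max}}\ \ge\ \frac{4\rho}{\nu^2}\,Q. \tag{7}
$$

The proof, in Appendix B, evaluates $J$ at $\max\{t\mathbf x_0,\mathbf z\}$ and optimizes over $t$.

Inequality (6) and the outer inequality in (7) are the two assertions of [4, Theorem 1]. That theorem assumes $f''\ge-M$ for its second assertion, and we see that this hypothesis can be dropped. The condition $\mathbf G\neq\mathbf 0$ is tacit in [4]. It is necessary for (6), because $\mathbf p_0$ is optimal when the network has no edges.

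For $f(s)=s$ we have $H=0$, in agreement with the result of [2] for symmetric networks.

*2) Uniform Pricing:* Suppose now that all agents must pay the same price, and that

$$
\mathbf a=\bar a\mathbf 1,\qquad\mathbf b=\bar b\mathbf 1,\qquad\mathbf G\mathbf 1=\bar g\mathbf 1. \tag{8}
$$

Let $J_{\rm u}$ be the best revenue from a uniform price. Put $\bar z=\bar a/(4\bar b)$ and $\eta=2\bar g\,h(\bar z)/\bar a$.

**Theorem 2.** *Under Assumptions 1 and 2 and condition (8),*

$$
\frac{J_{\rm u}}{J(\mathbf x_0)}-1\ \ge\ \frac{\eta^2}{4(1+\eta)}\ \ge\ \Big(\frac{\bar g}{\bar a}\Big(1-\frac{\bar g}{2\bar b}\Big)h(\bar z)\Big)^2. \tag{9}
$$

*If $f$ is constant on $[\bar z,\infty)$, then (5) and the first inequality in (9) are equalities.*

The bound holds because the trial vector used for Theorem 1 is uniform under (8); see Appendix C. The outer inequality in (9) is [4, Theorem 2]. The equality case occurs, for example, with $f(s)=\frac{\bar z}3\big(1-\max\{0,1-s/\bar z\}^3\big)$, which satisfies Assumption 1.

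## IV. Numerical Example

We compare the bounds on the directed ring considered in [4]. Take $\bar a=2$, $\bar b=\bar g=1$ and $f(s)=\ln(1+s)$. The most favorable constants for [4, Theorem 1] are $\rho=M=1$, which give $\nu=7$. We also have $H/R=\eta=\ln\frac32-\frac13$ and $Q=\eta^2/16$.

| Lower bound on the relative gain | Formula | Value |
|---|---|---|
| [4, Theorem 1] | $\eta^2/196$ | $2.65\times10^{-5}$ |
| Middle term of (7) | $\eta^2/32$ | $1.63\times10^{-4}$ |
| [4, Theorem 2] | $\eta^2/16$ | $3.25\times10^{-4}$ |
| (5), and middle term of (9) | $\eta^2/(4+4\eta)$ | $1.21\times10^{-3}$ |

The actual relative gain from the best uniform price is about $4.0\times10^{-3}$.

## V. Conclusions

Both price of information bounds of [4] follow from comparing the agnostic equilibrium with a scaled and truncated copy of itself. Concavity enters only through tangent lines of the scalar function $f$. For this reason the curvature constants of the original bound disappear.

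## Appendix

### A. Proof of Lemma 1

Assumption 2 gives $\|\mathbf B^{-1}\mathbf G\|_\infty<1$. Since $f$ and $\max\{0,\cdot\}$ are $1$-Lipschitz, $T$ is a sup-norm contraction of $\mathbb R^n_+$. By Banach's theorem it has a unique fixed point.

Put $P(\mathbf x)=\mathbf a-\mathbf B\mathbf x+\mathbf Gf(\mathbf x)$. If $\mathbf x$ solves (2), then for each $i$ either $x_i=0$ or $p_i=P_i(\mathbf x)$. Hence $\mathbf p^\top\mathbf x=J(\mathbf x)$. Conversely, any $\mathbf x\ge\mathbf 0$ solves (2) for $\mathbf p=P(\mathbf x)$. The attainable revenues are therefore exactly the values of $J$ on $\mathbb R^n_+$.

Finally, $x_if(x_j)\le\frac12(x_i^2+x_j^2)$ and Assumption 2 give $J(\mathbf x)\le\mathbf a^\top\mathbf x-\rho\|\mathbf x\|^2$. So the continuous function $J$ attains its maximum. ∎

### B. Proof of Theorem 1

At $\mathbf p_0=\mathbf a/2$ the second argument of the maximum in (2) is positive, so

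$$
\mathbf B\mathbf x_0=\tfrac12\mathbf a+\mathbf Gf(\mathbf x_0). \tag{10}
$$

In particular $R>0$, and

$$
\mathbf x_0^\top\mathbf B\mathbf x_0=R+\mathbf x_0^\top\mathbf Gf(\mathbf x_0). \tag{11}
$$

Since $h(0)=0$ and $h'(s)=-sf''(s)\ge0$, the function $h$ is non-negative and non-decreasing. Thus $H\ge0$.

*Proof of (5).* For $t\in[0,1]$, let

$$
\mathbf y:=\max\{t\mathbf x_0,\ \mathbf z\}. \tag{12}
$$

We bound the two terms of $J(\mathbf y)$ in (4). The parabola $s\mapsto s(a_i-2b_is)$ peaks at $z_i$, and $y_i$ equals either $tx_{0,i}$ or $z_i$. Therefore

$$
\mathbf y^\top(\mathbf a-\mathbf B\mathbf y)\ \ge\ t\,\mathbf x_0^\top(\mathbf a-t\mathbf B\mathbf x_0). \tag{13}
$$

Next, let $\ell$ be the tangent line to $f$ at $y_i$. It is non-decreasing, lies above $f$, and has $\ell(0)=h(y_i)\ge h(z_i)$. Hence

$$
f(y_i)=\ell(y_i)\ \ge\ \ell(tx_{0,i})=t\,\ell(x_{0,i})+(1-t)\,\ell(0)\ \ge\ tf(x_{0,i})+(1-t)h(z_i). \tag{14}
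$$

We have $\mathbf y\ge t\mathbf x_0\ge\mathbf 0$, and $\mathbf G$ and $f$ are non-negative. So (13), (14) and then (11) give

$$
\begin{aligned}
J(\mathbf y)&\ge 2tR-t^2\mathbf x_0^\top\mathbf B\mathbf x_0+t^2\mathbf x_0^\top\mathbf Gf(\mathbf x_0)+t(1-t)H\\
&=t(2R+H)-t^2(R+H).
\end{aligned}
$$

Choose $t=\frac{2R+H}{2(R+H)}\in[0,1]$. Then

$$
J(\mathbf y)\ \ge\ \frac{(2R+H)^2}{4(R+H)}=R+\frac{H^2}{4(R+H)}. \tag{15}
$$

By Lemma 1, $J(\mathbf x^\star)\ge J(\mathbf y)$, and (5) follows.

*Proof of (6).* If $f$ is strictly concave, its tangent at $z_i>0$ lies strictly above it at $0$, so $h(z_i)>0$. Since $\mathbf x_0$ has positive entries and $\mathbf G\ne\mathbf 0$, we get $H>0$. Now (5) gives the strict inequality. The two equalities come from Lemma 1.

*Proof of (7).* From (10) and $0\le f(s)\le s$ we get $\mathbf B\mathbf x_0\ge\frac12\mathbf a\ge(\mathbf B-\mathbf G)\mathbf x_0$. The matrix $(\mathbf B-\mathbf G)^{-1}=\sum_{k\ge0}(\mathbf B^{-1}\mathbf G)^k\mathbf B^{-1}$ has non-negative entries, so

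$$
\mathbf z\le\mathbf x_0\le\tfrac12\mathbf w. \tag{16}
$$

In particular $h(\mathbf z)\le f(\mathbf z)\le f(\mathbf x_0)$. Together with (11) and (16), this gives

$$
H\ge\tfrac12\mathbf a^\top\mathbf B^{-1}\mathbf G\,h(\mathbf z)\ge0,\qquad
R\le\tfrac14\mathbf a^\top\mathbf w,\qquad
R+H\le\mathbf x_0^\top\mathbf B\mathbf x_0\le\tfrac12b_{\max}\|\mathbf w\|^2 .
$$

Substituting these into (5) yields $PoI-1\ge Q/(2b_{\max})$.

Assumption 2 gives $\rho\le2b_{\max}$. Also $\nu\ge4b_{\max}$, because all three vectors in the definition of $\nu$ are non-negative. Hence $4\rho/\nu^2\le1/(2b_{\max})$. ∎

### C. Proof of Theorem 2

Under (8) and a uniform price, $T$ maps the closed ray $\{s\mathbf 1:s\ge0\}$ into itself, so its fixed point lies on that ray. Conversely, $s\mathbf 1$ is induced by the uniform price $P(s\mathbf 1)$. Thus $J_{\rm u}=\max_{s\ge0}J(s\mathbf 1)$.

In particular $\mathbf x_0$ is uniform. It follows that $H/R=\eta$ and that the vector $\mathbf y$ in (12) is uniform. So (15) gives the first inequality in (9). For the second, $h(\bar z)\le\bar z$ gives $\eta\le\bar g/(2\bar b)<1$, and therefore

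$$
\frac1{1+\eta}\ \ge\ 1-\eta\ \ge\ \Big(1-\frac{\bar g}{2\bar b}\Big)^2 .
$$

Now suppose $f\equiv c$ on $[\bar z,\infty)$. Then $h(\bar z)=c$ and $f\le c$ everywhere. Since $\mathbf x_0\ge\mathbf z$, equation (10) gives $R=n\bar a(\bar a+2\bar gc)/(8\bar b)$. For every $\mathbf x\ge\mathbf 0$,

$$
J(\mathbf x)\le\sum_ix_i(\bar a+\bar gc-2\bar bx_i)\le\frac{n(\bar a+\bar gc)^2}{8\bar b}=R\Big(1+\frac{\eta^2}{4(1+\eta)}\Big).
$$

This matches the lower bound in (5) and the first lower bound in (9). ∎
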